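# Minimax Rates for Rank-Modulated Cuts of Lipschitz Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Saligrama cluster imbalanced data by modulating the degrees of a nearest neighbor graph according to density ranks. The limit cut is a surface integral that depends on a parameter $\lambda$, where $\lambda=1$ means no modulation. We determine how accurately it can be learned. We consider Lipschitz densities on the unit cube in dimension $d\ge2$ that are bounded below and have no flat regions, with a sufficiently large class constant. For fixed $\lambda\in(0,1)$, the minimax risk has exact order $n^{-1/(d+2)}(\log n)^{-(d+1)/(d+2)}$ for three tasks: evaluating the cut of an off-center axis-parallel hyperplane, evaluating the size-constrained minimum two-way cut, and finding a partition that nearly attains it. For $\lambda=1$, all three tasks can be solved faster by a power of $n$. Rank modulation therefore has a polynomial statistical cost that no graph construction can avoid.

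## 1 Introduction

Spectral methods favor clusters of similar size and can miss a density valley that splits the data unevenly. Qian and Saligrama [1] propose two remedies. One is PCut, the minimum cut subject to a lower bound on cluster size. The other is the rank-modulated degree (RMD) graph, in which points of low density rank receive fewer neighbors. Their limit theorem identifies the rescaled cut of a hyperplane $S$, up to a constant, as

$$\int_S f^{1-1/d}\,\big(\lambda+2(1-\lambda)p\big)^{1+1/d},$$

where $f$ is the density and $p(x)=\mathbb P\{f(X)\le f(x)\}$ is its rank. The theorem gives no rate. We ask what rate is possible, under the same regularity conditions, for any method.

**Our Contributions:**
We find the minimax rate, including its logarithmic factor and its linear dependence on $1-\lambda$. The setting is two-way cuts of the unit cube with $d\ge2$, a large enough class constant, and $\lambda$ bounded away from $0$ and not too close to $1$.

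The lower bound comes from an imbalanced density with two valleys. We show that the cost of a valley depends, to first order, on the Gini mean difference of the density along its floor. This quantity is hard to estimate.

The matching upper bound is attained by solving PCut with debiased weights. Its main ingredient is a geometric lemma: noise that cancels along short line segments also cancels on every nearly optimal cut. The lemma holds in all dimensions $d\ge2$ and needs no smoothness of the cut.

**Related Work:**
RMD graphs are developed further in [2], and their limit analysis builds on Maier, von Luxburg and Hein [3]. Optimal cuts of unmodulated graphs are studied in [4–6]. García Trillos, Murray and Thorpe [7] give convergence rates for Cheeger cuts of uniform samples on a manifold. These results concern particular graph estimators. We know of no minimax result for rank-modulated cuts.

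The closest minimax result is that of Chen and Gao [8]. They treat hypersurface integrals of a known smooth transformation of an $s$-Hölder function. Their lower bound is $n^{-s/(2s+1)}$, or $n^{-1/3}$ for Lipschitz functions. Ours is larger by a power of $n$ for every $d\ge2$. The transformation here is both unknown and nonsmooth.

Our statistical tools come from work on nonsmooth functionals. Moment-matching priors and debiased polynomial approximation are due to Lepski, Nemirovski and Spokoiny [9] and Cai and Low [10]; see [11] for densities. Localizing the approximation with a pilot estimate follows [12, 13]. We also use two classical ideas from the theory of perimeter, De Giorgi's excess and volume-fixing variations [14].

Section 2 states the problem and Section 3 the estimator. Section 4 gives the theorems, Section 5 the example behind the lower bound, and Section 6 concludes. Proofs are in the appendix.

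## 2 Rank-Modulated PCut

Let $d\ge2$ and $\Omega=(0,1)^d$. We observe $n$ independent points with density $f$, and write $\mu(A)=\int_Af$.

**Regularity conditions:** $\mathcal F_L$ is the class of densities on $\Omega$ such that, for all $x,y\in\Omega$, $t\in\mathbb R$ and $u>0$,

$$L^{-1}\le f\le L,\qquad |f(x)-f(y)|\le L|x-y|,\qquad \mu\{|f-t|\le u\}\le Lu. \tag{1}$$

These are the conditions of [1], with the gradient bound read as a Lipschitz bound. The last one excludes flat regions and makes $F(t)=\mu\{f\le t\}$ an $L$-Lipschitz function. The rank is $p=F\circ f$, and the limit weight is

$$w=f^{1-1/d}\big(\lambda+2(1-\lambda)p\big)^{1+1/d}. \tag{2}$$

Fix $\lambda_0\in(0,1)$ and let $\lambda\in[\lambda_0,1]$. Then $w$ is uniformly Lipschitz and lies between $w_-=\lambda_0^2/L$ and $w_+=4L$.

For a set $A\subset\Omega$ of finite perimeter, with reduced boundary $\partial^*A$, put

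$$P_v(A)=\int_{\partial^*A\cap\Omega}v\,d\mathcal H^{d-1},\qquad P=P_1,\qquad \operatorname{size}(A)=\min\{\mu(A),1-\mu(A)\}.$$

Fix $\delta\in(0,1/2)$. The cut of a hyperplane, the PCut value and the loss of a partition are

$$\begin{aligned}
T(S)&=\int_{S\cap\Omega}w\,d\mathcal H^{d-1},\\
I(\delta)&=\inf\{P_w(A):\operatorname{size}(A)\ge\delta\},\\
\mathcal L(A)&=\big(P_w(A)-I(\delta)\big)_++\big(\delta-\operatorname{size}(A)\big)_+ .
\end{aligned} \tag{3}$$

**Definition 1.** The *three risks* are

$$\inf_{\hat T}\sup_{f\in\mathcal F_L}\mathbb E|\hat T-T(S)|,\qquad
\inf_{\hat I}\sup_{f\in\mathcal F_L}\mathbb E|\hat I-I(\delta)|,\qquad
\inf_{\hat A}\sup_{f\in\mathcal F_L}\mathbb E\,\mathcal L(\hat A).$$

The infima run over all estimators, possibly randomized.

We will compare them with

$$\epsilon_n=\frac1{\log n}\Big(\frac{\log n}n\Big)^{1/(d+2)}. \tag{4}$$

### 2.1 Why Ranks Are Costly

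The informal reason is as follows. For $\lambda=1$ the weight is a smooth function of $f$, so small oscillations of $f$ cancel along a cut to first order.

Now suppose the floor of a valley lies at level $\beta$. The mass of the valley below level $\beta+t$ grows like $t_+$. Thus $F$ has a corner at exactly the level where the cut runs. For $\lambda<1$, a rough floor then costs more than an even floor of the same mean height, even when the roughness is too fine to see in the sample.

## 3 Our Algorithm

The algorithm estimates the weight (2) with very small bias and accepts comparatively large noise.

> **Main Algorithm: PCut with Debiased Weights**
> 1. Compute a pilot histogram.
> 2. Build nearly unbiased estimates of functions of $f(x)$.
> 3. Use them to estimate the rank function, and then the weight.
> 4. Solve PCut with the estimated weight.

Choose powers of two $h$, $b$ and $K=2^J$ that are the largest possible subject to

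$$h\le(\log n/n)^{1/(d+2)},\qquad b\le h^{1+1/(100d)},\qquad K\le\kappa\log n .$$

Put $\epsilon=h/K\asymp\epsilon_n$ and $H=C_1h$. The large constant $C_1$ and the small constant $\kappa\le1$ are fixed in Lemma 4. Dyadic cubes of side $h$ are called *cells*.

We split the sample into independent Poisson processes of total intensity at most $nf/2$. This can be done except with exponentially small probability. Functions and sets are extended by even reflection to the torus $\mathbb R^d/2\mathbb Z^d$. We write $\zeta_s$ for a standard radial mollifier of radius $s$.

**(1) Histograms:**
Use two processes of intensity $nf/16$. From the first, form the histogram $\tilde f$ on cells, clipped to $[1/L,L]$. From the second, form the histogram $\bar f$ on dyadic cubes of side $b$, clipped to lie within $h^{99/100}$ of $\tilde f$.

**(2) Local Debiasing:**
For $0\le j\le J$, let $\Pi_j$ be a process of intensity $n_jf$, where $n_j=2^{-j}n/16$. Let $q_{j,x}$ be the uniform density on the dyadic cube of side $2^{-j}h$ containing $x$, and let $q_{-1,x}=0$. Put $g_{j,x}=(q_{j,x}-q_{j-1,x})/H$. Put $c_{0,x}=\tilde f(x)/H$ and $c_{j,x}=0$ for $j\ge1$. Define

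$$M_{j,x}(t)=e^{-tc_{j,x}}\prod_{X\in\Pi_j}\big(1+t\,g_{j,x}(X)/n_j\big). \tag{5}$$

Let $Y_{j,x}$ be the Taylor polynomial of $M_{j,x}$ at $0$ of degree $m_j=\lceil4K2^{-j/2}\rceil$. For integers $|k|\le K$, set

$$Z_k(x)=\prod_{j=0}^JY_{j,x}(ik),$$

and replace this value by $0$ if its modulus exceeds $h^{-1/100}$. Note that $Z_0=1$ and $Z_{-k}=\overline{Z_k}$.

Let $\Gamma(u)=\sum_{|k|\le K}\alpha_ke^{iku}$ be a Jackson kernel [15]. It is an even probability density on $[-\pi,\pi]$ with $\int|u|\Gamma(u)\,du\le C/K$. With $\tau(u)=\arcsin(\sin u)$, our estimate of $\Phi(f(x))$ is

$$\langle\Phi\rangle(x)=\int_{-\pi}^{\pi}\Phi\big(\tilde f(x)+H\tau(u)\big)\sum_{|k|\le K}\alpha_kZ_k(x)e^{-iku}\,du. \tag{6}$$

**(3) Rank and Weight Computation:**
For $t\in\epsilon\mathbb Z\cap[0,L+1]$, compute $\int_\Omega\langle\Phi_t\rangle$ with $\Phi_t(y)=y\mathbf 1\{y\le t\}$. Let $\hat F:\mathbb R\to[0,1]$ be an $L$-Lipschitz function that is closest to these values in the maximum norm on the grid. Put

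$$\psi(y)=y^{1-1/d},\qquad \hat\Phi(y)=\psi(y)\Big[\big(\lambda+2(1-\lambda)\hat F(y)\big)^{1+1/d}-1\Big].$$

Repeat step (2) with fresh processes $\Pi_j$, and set

$$\hat f=\zeta_b*\bar f,\qquad
\hat w=\zeta_b*\Big[\psi(\tilde f)+\psi'(\tilde f)(\bar f-\tilde f)+\langle\hat\Phi\rangle\Big]. \tag{7}$$

**(4) Optimization:**
Let $P_0=2w_+/w_-$. Choose $\hat A$ to minimize $P_{\hat w}(A)$, within $1/n$, subject to

$$P(A)\le P_0,\qquad \int_A\hat f\ge\delta,\qquad \int_{\Omega\setminus A}\hat f\ge\delta .$$

If no set is feasible, take $\hat A=\emptyset$. Output $\hat A$, $\hat I=P_{\hat w}(\hat A)$ and $\hat T=\int_{S\cap\Omega}\hat w$.

**Remark:**
1. All choices depend on finitely many counts, so they can be made measurably. The outputs have uniformly bounded losses.
2. Step (4) is a continuum optimization. We make no claim about its running time.

## 4 Analysis

Put $\gamma=1/(100d(d+3))$. This exponent is not optimized. We begin with the lower bound.

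**Theorem 1.** *Fix $d\ge2$, $\lambda_0\in(0,1)$ and $0<\delta<a<1/2$, and let $S=\{x_d=a\}$. There are $L_0,n_0,c>0$ such that, for $L\ge L_0$, $n\ge n_0$ and $\lambda_0\le\lambda\le1-n^{-\gamma}$, each of the three risks is at least*

$$c\,(1-\lambda)\,\epsilon_n .$$

The proof has two parts.

1. For the densities of Section 5, PCut reduces to a choice between two valleys, whose costs are governed by Gini mean differences.
2. Two priors on a valley floor can have different Gini mean differences and yet produce indistinguishable samples.

The algorithm of Section 3 attains this bound.

**Theorem 2.** *Fix $d\ge2$, $\lambda_0\in(0,1)$, $\delta\in(0,1/2)$ and $L$. There are $C,n_0$ such that, for $n\ge n_0$, $\lambda\in[\lambda_0,1]$, $f\in\mathcal F_L$ and every hyperplane $S$,*

$$\mathbb E|\hat T-T(S)|+\mathbb E|\hat I-I(\delta)|+\mathbb E\,\mathcal L(\hat A)\le C\,(1-\lambda+n^{-\gamma})\,\epsilon_n .$$

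Here we first show that $\hat w-w$ is a small bias plus noise that cancels along short segments. We then show that a nearly optimal cut is, on average, flat enough at that scale for the cancellation to carry over.

**The Price of Rank Modulation:**
In the setting of Theorem 1, all three risks have order $(1-\lambda)\epsilon_n$. At $\lambda=1$ they are $O(n^{-\gamma}\epsilon_n)$, a bound that we do not claim is sharp. So every fixed $\lambda\in(0,1)$ costs a power of $n$.

The RCut limit in [1] is $T(S)$ times a constant and a balancing factor. That factor equals $1/(a(1-a))$ for every density in our example. Hence this limit theorem cannot hold uniformly over $\mathcal F_L$ with expected error $o(\epsilon_n)$, whatever the number of neighbors and however the ranks are computed.

## 5 Illustrative Example: Two Rough Valleys

Write $x=(x',x_d)$, $a_1=a$ and $a_2=1-a$. Let $\Lambda$ interpolate linearly the values $1,0,1,0,1$ at the points $0,a_1,\frac12,a_2,1$. For a small constant $\beta\le1/2$, define

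$$f_\circ(x)=\beta+2(1-\beta)\Lambda(x_d).$$

This density has valleys at $S_i=\{x_d=a_i\}$, and each valley cuts off mass $a$.

We now roughen the floors. Let $\varphi$ be a Lipschitz function supported in $[0,1]^{d-1}$, with $\int\varphi=0$ and $|\varphi|\le1$. Divide $[0,1]^{d-1}$ into cubes $Q$ of side $h$ with lower corners $x_Q$. For coefficients $\theta_{i,Q}\in[-1,1]$, put

$$u_i(x')=h\sum_Q\theta_{i,Q}\,\varphi\Big(\frac{x'-x_Q}h\Big),\qquad
f_\theta(x)=f_\circ(x)+\sum_{i=1}^2u_i(x')\,\chi\Big(\frac{x_d-a_i}h\Big), \tag{8}$$

where $\chi(t)=\min\{1,(2-|t|)_+\}$.

For small $h$, $f_\theta$ is a density with $\beta/2\le f_\theta\le2$ and a bounded Lipschitz constant. Each $S_i$ still cuts off mass $a$. The vertical slopes of $f_\circ$ have modulus at least $2$, and those of the perturbation have modulus at most $1$. So on each vertical line, $f_\theta$ has four monotone pieces with slopes of modulus at least $1$, and local minima at $a_1$ and $a_2$. This gives $\mu\{|f_\theta-t|\le u\}\le16u$. Thus all the $f_\theta$ belong to one class $\mathcal F_{L_0}$.

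Lemma 1 shows that the valley costs $T_i=T(S_i)$ satisfy

$$T_i=W_0+(1-\lambda)\,W\,(G_{i1}+G_{i2})+O(h^2),\qquad
G_{ij}=\iint|u_i(x')-u_j(y')|\,dx'dy', \tag{9}$$

where $W_0$ and $W\asymp1$ do not depend on $\theta$. The term $G_{ii}$ is the Gini mean difference of floor $i$. It drops out of (9) when $\lambda=1$.

## 6 Conclusion

For two-way cuts of the cube under the conditions of Theorem 1, the rank-modulated cut, its constrained minimum and a nearly optimal partition can all be learned at rate $(1-\lambda)\epsilon_n$, and no faster. Ranks make valleys cheaper to cut, but they also make the cost of a valley sensitive to fine variation along its floor. We leave open whether a graph algorithm with polynomial running time attains this rate.

## Appendix: Proofs of Theorems

Throughout, $n$ is large. Constants depend only on the fixed parameters, and all estimates are uniform in $f$, $\theta$ and $\lambda$.

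**Proof of Theorem 1:**

Fix $\beta$ as in Lemma 2, and an even integer $N\asymp\log n$ as in Lemma 3.

*The priors.* By Bernstein's theorem, polynomials of degree $N$ cannot approximate $|t|$ uniformly on $[-1,1]$ with error below a constant times $1/N$. By duality [9, 10], there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $N$ and

$$\int|t|\,d(\pi_1-\pi_0)\ge c_B/N .$$

Jackson's theorem [15] approximates every $1$-Lipschitz function $g$ within $O(1/N)$ by such polynomials. Hence $|\int g\,d(\pi_1-\pi_0)|\le C_J/N$. The constants $c_B$ and $C_J$ are absolute.

Take a fixed nonzero bump $\varphi_0$ with the properties required in Section 5. Obtain $\varphi$ by shrinking its domain to a subcube of volume $q$. Define

$$g_{kl}=\mathbb E\,|\theta\varphi(U)-\theta'\varphi(U')|,$$

where $\theta\sim\pi_k$, $\theta'\sim\pi_l$, the points $U,U'$ are uniform on $[0,1]^{d-1}$, and all four variables are independent. Separating the cases in which one or both of $U,U'$ lie in the subcube gives

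$$g_{11}-g_{00}\ge\frac{2q(1-q)\,c_B\int|\varphi_0|-2q^2C_J}N\ge\frac cN$$

for a small constant $q$.

*The valley costs.* Under the prior $(k,l)$, all coefficients are independent, with $\theta_{1,Q}\sim\pi_k$ and $\theta_{2,Q}\sim\pi_l$. The means of $G_{11},G_{12},G_{22}$ are $hg_{kk},hg_{kl},hg_{ll}$, up to an error $O(h^d)$ from pairs of points in the same cube. Each of the $2h^{1-d}$ coefficients changes $G_{ij}$ by $O(h^d)$. By the Efron–Stein inequality, the variances are $O(h^{d+1})=o(h^2/N^2)$.

Put

$$D=(1-\lambda)Wh(g_{11}-g_{00}),\qquad t_{kl}=W_0+(1-\lambda)Wh(g_{kk}+g_{kl}).$$

Then $D\ge c(1-\lambda)\epsilon_n$, and $h^2=o(D)$ because $1-\lambda\ge n^{-\gamma}$. By (9), with probability tending to one under the prior $(k,l)$,

$$T_1=t_{kl}+o(D),\qquad T_2=t_{lk}+o(D).$$

Moreover, $t_{11}-t_{00}=2D$ and $t_{10}-t_{01}=D$.

*Reduction to testing.* By Lemma 2, $I(\delta)=\min(T_1,T_2)$. An estimate of $T_1$ or of $I(\delta)$ with error below $D/2$ therefore distinguishes the prior $(0,0)$ from $(1,1)$.

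Under the priors $(0,1)$ and $(1,0)$, the valley costs differ by $D+o(D)$, in opposite directions. A set with $\mathcal L(A)<D/2$ has size at least $\delta/2$, and its index $i(A)$ from Lemma 2 must be that of the cheaper valley. Such a set distinguishes these two priors.

By Lemma 3, the two error probabilities of any of these tests sum to at least $1-o(1)$. So under one of the priors, the loss is at least $D/2$ with probability at least $1/4$. Each risk is at least $D/8$. ∎

**Proof of Theorem 2:**

Put

$$e_n=(1-\lambda)\epsilon+b,\qquad \sigma=h^{49/50},\qquad r=h^{5/6},\qquad \ell=h^{1/2},\qquad \eta=h^{1/15}.$$

Then $e_n\le C(1-\lambda+n^{-\gamma})\epsilon_n$. Since $b\ge\frac12h^{201/200}$, we also have

$$r+r/\ell+r\sqrt\ell/b\le\eta,\qquad \sigma\eta\le b .$$

Lemma 5 shows that, with probability $1-O(1/n)$,

$$\hat w=w+O(e_n)+\xi_1,\qquad \hat f=f+O(e_n)+\xi_2 \tag{10}$$

uniformly. Here each $\xi\in\{\xi_1,\xi_2\}$ is smooth, is symmetric under the reflections, and satisfies

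$$|\xi|\le\sigma,\qquad |\nabla\xi|\le C\sigma/b,\qquad
\Big|\frac1r\int_0^r\xi(x+s\mathbf t)\,ds\Big|\le\sigma\eta\quad\text{for all }x\text{ and }|\mathbf t|=1. \tag{11}$$

The losses are bounded, so it suffices to work on this event.

By (11), the integral of $\xi$ over a segment of length $s$ has modulus at most $\sigma(\eta s+r)$. Slicing $S\cap\Omega$ into parallel segments gives $|\hat T-T(S)|\le Ce_n$.

Next let $P(A)\le P_0$. Almost every vertical slice of $A$ is a finite union of intervals, and their number integrates to at most $1+P_0$. Hence

$$\Big|\int_A\hat f-\mu(A)\Big|\le C_2e_n,$$

and the same bound holds for $\Omega\setminus A$.

By Lemma 6, there is a set $A^*$ with $\operatorname{size}(A^*)\ge\delta+C_2e_n$ and $P_w(A^*)\le I(\delta)+Ce_n\le2w_+$. This set is feasible in step (4). Therefore $\operatorname{size}(\hat A)\ge\delta-C_2e_n$. The crude bound $\|\hat w-w\|_\infty\le C\sigma$ also gives $P_w(\hat A)\le I(\delta)+C\sigma$.

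Thus both $A^*$ and $\hat A$ have loss at most $\ell$. Lemma 7 applies to them and yields

$$|P_{\hat w}(A)-P_w(A)|\le Ce_n\qquad\text{for }A\in\{A^*,\hat A\}.$$

Comparing the two sets again, we get $P_w(\hat A)\le I(\delta)+Ce_n$, so $\mathcal L(\hat A)\le Ce_n$. Finally, Lemma 6 gives $P_w(\hat A)\ge I(\delta)-Ce_n$, so $|\hat I-I(\delta)|\le Ce_n$. ∎

**Lemma 1.** *The densities (8) satisfy (9).*

*Proof.* Let $|t|\le h$. If $f_\theta(x)\le\beta+t$, then $f_\circ(x)\le\beta+2h$, so $|x_d-a_j|\le h$ for some $j$. In that region, $f_\theta=f_\circ+u_j=\beta+O(h)$.

At each valley, the reciprocals of the two absolute slopes of $f_\circ$ sum to $1/(4(1-\beta))$. Integrating along vertical lines gives

$$F(\beta+t)=\frac{\beta}{4(1-\beta)}\sum_{j=1}^2\int\big(t-u_j(y')\big)_+dy'+O(h^2).$$

On $S_i$ we have $f_\theta=\beta+u_i$ and $p=F(\beta+u_i)=O(h)$. Taylor expansion of (2) gives

$$w=W_0+W_1u_i+(1-\lambda)W_2\,F(\beta+u_i)+O(h^2),$$

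where $W_0,W_1$ do not depend on $\theta$ and $W_2=2(1+1/d)\lambda^{1/d}\beta^{1-1/d}$.

Now integrate over $S_i$. Since $\int u_1=\int u_2=0$, the linear term vanishes and $\iint(u_i(x')-u_j(y'))_+=G_{ij}/2$. This proves (9) with $W=\beta W_2/(8(1-\beta))$. ∎

**Lemma 2.** *Let $\beta$ be a sufficiently small constant. Every set $A$ of finite perimeter has an index $i(A)\in\{1,2\}$, independent of $\theta$, such that under $f_\theta$*

$$\operatorname{size}(A)\ge\delta/2\quad\Longrightarrow\quad P_w(A)\ge T_{i(A)}.$$

*In particular, $I(\delta)=\min(T_1,T_2)$.*

*Proof.* Put $s=\min\{\delta/32,(1-2a)/4\}$. Removing the slabs $|x_d-a_i|\le s$ leaves three boxes $B_0,B_1,B_2$, each of height at least $s$. On these boxes $f_\theta\ge2s$, so $w\ge c_1$ for a constant $c_1>0$ independent of $\beta$.

The floor weights $v_i(x')=w(x',a_i)$ are at most $\bar v=4(2\beta)^{1-1/d}$. We take $\bar v\le c_1/2$. Since $w$ is a nondecreasing function of $f_\theta$, we have $w(x)\ge v_i(x')$ in slab $i$.

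In each $B_k$, call the smaller of $A\cap B_k$ and $B_k\setminus A$ the *minority*, breaking ties in a fixed way. By the relative isoperimetric inequality, its volume is at most $C_3P(A;B_k)$. Here $P(A;B_k)$ is the perimeter inside $B_k$, and $C_3$ is independent of $\beta$.

Suppose first that the same side is the minority in all three boxes, and set $i(A)=1$. Since $f_\theta\le2$, both sides have volume at least $\delta/4$. The slabs have total volume at most $\delta/8$. Hence $P_w(A)\ge c_1\delta/(8C_3)$, which exceeds $\bar v\ge T_1$ for small $\beta$.

Otherwise, let $i=i(A)$ be the first index for which the minority sides of $B_{i-1}$ and $B_i$ differ. Let $R$ be the box formed by these two boxes and slab $i$, and put $P'=P(A;B_{i-1}\cup B_i)$.

Let $E$ be the set of $x'$ for which $\mathbf 1_A$ is almost everywhere constant on the vertical segment of $R$ over $x'$. Such a segment crosses one of the two boxes entirely within its minority. Hence $|E|\le C_3P'/s$. For almost every $x'\notin E$, the segment meets $\partial^*A$.

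We have $w\ge v_i$ on $R$, and $w\ge v_i+c_1/2$ on the two boxes. Projecting $\partial^*A$ vertically gives

$$P_w(A)\ge\int_{E^c}v_i+\frac{c_1}2P'\ge T_i+\Big(\frac{c_1}2-\frac{C_3\bar v}s\Big)P'\ge T_i$$

for small $\beta$. The last assertion follows because both valley cuts have size $a>\delta$. ∎

**Lemma 3.** *Suppose that $\pi_0,\pi_1$ have equal moments up to order $N\ge C_4\log n$, where $C_4=C_4(\beta,d)$ is large. Then the laws of the sample under the four priors $(k,l)$ are within $o(1)$ of each other in total variation.*

*Proof.* A Poisson process of intensity $2nf_\theta$ supplies $n$ independent samples with probability $1-o(1)$. It therefore suffices to compare such processes. Their restrictions to the boxes $Q\times(a_i-2h,a_i+2h)$ are independent, and the remainder does not depend on the prior.

In one box, write $f_\theta=f_\circ+\theta g$, where $\theta$ is now a single coefficient and $\int g=0$. The likelihood ratio against $f_\circ$ is $\mathcal R_\theta=\prod_X(1+\theta g(X)/f_\circ(X))$. It satisfies

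$$\mathbb E_\circ\mathcal R_\theta\mathcal R_{\theta'}=e^{s\theta\theta'},\qquad s=2n\int g^2/f_\circ\le Cnh^{d+2}\le C\log n .$$

Consequently,

$$\mathbb E_\circ\Big(\int\mathcal R_\theta\,d(\pi_1-\pi_0)\Big)^2
=\sum_{m>N}\frac{s^m}{m!}\Big(\int\theta^m\,d(\pi_1-\pi_0)\Big)^2
\le4\sum_{m>N}\Big(\frac{es}m\Big)^m\le n^{-2}.$$

Summing the total variation distances over the boxes gives at most $2h^{1-d}/n=o(1)$. ∎

**Lemma 4.** *Let $f_j(x)=\int q_{j,x}f$ for $j\ge0$, and let $z=(f_J-\tilde f)/H$. For suitable $C_1$ and $\kappa$, with probability at least $1-1/n$ the pilot satisfies $\|\tilde f-f\|_\infty\le Ch$, $|z|\le1$, and*

$$\big|\mathbb E[Z_k(x)\mid\tilde f]-e^{ikz(x)}\big|\le K^{-3}\qquad\text{for all }x\text{ and }|k|\le K .$$

*Proof.* Since $nh^{d+2}\asymp\log n$, the bound on $\tilde f-f$ follows from Bernstein's inequality and a union bound over cells. Condition on such a pilot.

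Put $f_{-1}=\tilde f$ and $\Delta_j=(f_j-f_{j-1})/H$. For large $C_1$, the Lipschitz bound gives $|\Delta_j|\le2^{-j-1}$. Hence $z=\sum_j\Delta_j\in[-1,1]$.

Fix $x$ and omit it from the notation. Applying the Poisson identity $\mathbb E\prod_{X\in\Pi_j}(1+\phi(X))=\exp(n_j\int\phi f)$ to (5) gives

$$\mathbb EM_j(t)=e^{t\Delta_j},\qquad
\mathbb E|M_j(t)|^2=\exp\big(2\Delta_j\operatorname{Re}t+|t|^2v_j\big),$$

where $v_j=n_j^{-1}\int g_j^2f\le C2^{j(d+1)}/\log n$.

On the circle $|t|=K2^{-j(d+1)}$, it follows that $\|M_j(t)\|_{L^2}\le e^{CK2^{-j}}$. Cauchy's formula for the Taylor coefficients then gives

$$\|Y_j(ik)\|_{L^2}\le(m_j+1)\,2^{j(d+1)m_j}\,e^{CK2^{-j}}\qquad(|k|\le K).$$

For $j\le J$ we have $4\sqrt K\le m_j\le5K2^{-j/2}$, so $\sum_j(j+1)m_j\le CK$. By independence, $\|\prod_jY_j(ik)\|_{L^2}\le e^{CK}$, with $C$ independent of $\kappa$. Truncation at $h^{-1/100}$ therefore changes the mean by at most $n^{2C\kappa}h^{1/100}$. For small $\kappa$, this is below a negative power of $n$.

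Finally, $\mathbb EY_j(ik)$ is a Taylor polynomial of $e^{ik\Delta_j}$. Its error is at most

$$\frac{|k\Delta_j|^{m_j+1}}{(m_j+1)!}\le(e/8)^{m_j}\le2^{-\sqrt K}.$$

The product of these means differs from $e^{ikz}$ by at most $(1+2^{-\sqrt K})^{J+1}-1=o(K^{-3})$. ∎

**Lemma 5.** *With probability $1-O(1/n)$, statements (10) and (11) hold.*

*Proof.* Condition on a pilot as in Lemma 4. Let $\omega(x)$ be the oscillation of $\Phi$ on $[\tilde f(x)-2H,\tilde f(x)+2H]$.

The sum over $k$ in (6) has integral $1$ and modulus at most $CKh^{-1/100}$. Its mean is $\Gamma(z(x)-u)+O(K^{-2})$. Therefore

$$|\langle\Phi\rangle-\mathbb E\langle\Phi\rangle|\le CKh^{-1/100}\omega,\qquad
\Big|\mathbb E\langle\Phi\rangle-\int\Phi(y_u)\Gamma(u)\,du\Big|\le C\omega/K, \tag{12}$$

where $y_u=\tilde f+H\tau(z-u)$. Since $\tau$ is $1$-Lipschitz and $y_0=f_J$,

$$|y_u-f|\le C\epsilon+H|u|,\qquad \int(C\epsilon+H|u|)\,\Gamma(u)\,du\le C'\epsilon. \tag{13}$$

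The restrictions of $\langle\Phi\rangle$ to different cells are independent.

*The rank function.* Take $\Phi=\Phi_t$. By (1), only $O(h^{1-d})$ cells have $|\tilde f-t|\le2H$. On these cells $\omega\le C$, and on the others $\omega\le4H$. Thus $\int\omega\le Ch$.

Again by (1), changing $f$ by at most $s$ at every point changes $\int\Phi_t(f)=F(t)$ by at most $Cs$. By (12) and (13), the bias of $\int\langle\Phi_t\rangle$ is therefore $O(\epsilon)$.

By Hoeffding's inequality over cells, its fluctuation is at most

$$CKh^{-1/100}h^{(d+1)/2}\sqrt{\log n}=o(\epsilon)$$

at all grid points, with probability $1-O(1/n)$. This step uses $d\ge2$. Since $F$ is itself a candidate for $\hat F$, we obtain $|\hat F-F|\le C\epsilon$ on $[0,L+1]$. Condition also on such an $\hat F$.

*The bias.* Clipping alters $\bar f(x)$ with probability at most $2\exp(-cnb^dh^{99/50})\le2\exp(-c'h^{-1/100})$. By Cauchy–Schwarz, its effect on the mean is $o(b)$. Hence $\mathbb E\bar f=f+O(b)$, and

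$$\mathbb E\big[\psi(\tilde f)+\psi'(\tilde f)(\bar f-\tilde f)\big]=\psi(f)+O(h^2+b).$$

On $[1/(2L),L+1]$, the function $\hat\Phi$ is $C(1-\lambda)$-Lipschitz. Also $\hat\Phi(f)=w-\psi(f)+O((1-\lambda)\epsilon)$. By (12) and (13),

$$\mathbb E\langle\hat\Phi\rangle=w-\psi(f)+O((1-\lambda)\epsilon).$$

Mollification changes $f$ and $w$ by $O(b)$. This proves (10), with $\xi_1=\hat w-\mathbb E\hat w$ and $\xi_2=\hat f-\mathbb E\hat f$.

*The noise.* Each $\xi$ has the form $\zeta_b*\xi^0$. The field $\xi^0$ is centered, is independent across the cells of $\Omega$, and is bounded by $CKh^{99/100}\le\sigma$. This gives the first two bounds in (11).

The average of $\xi$ over a fixed segment of length $r$ is the integral of $\xi^0$ against a probability measure on $\Omega$. That measure gives each cell mass at most $Ch/r$. By Hoeffding's inequality, the average exceeds $\sigma\eta/2$ in modulus with probability at most

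$$2\exp(-c\eta^2r/h)=2\exp(-ch^{-1/30}).$$

Take a union bound over a $b^2$-net of starting points and directions, which has polynomial size. The gradient bound then extends the estimate to all segments. ∎

**Lemma 6.** *We have $I(t)\le w_+$ for $t\le1/2$, and $I(t')-I(t)\le C(t'-t)$ for $\delta/2\le t\le t'\le1/2$. Consequently, every set $B$ of finite perimeter satisfies*

$$P_w(B)\ge I(\delta)-C\big(\delta-\operatorname{size}(B)\big)_+ . \tag{14}$$

*Proof.* An axis-parallel hyperplane that bisects $\mu$ shows that $I(t)\le w_+$.

For the Lipschitz bound, it suffices to treat $t'-t$ below a small constant. Take $A$ with $\operatorname{size}(A)\ge t$ and $P_w(A)$ arbitrarily close to $I(t)$, so that $P(A)\le P_0$. We may assume that $t\le\mu(A)<t'$. Then $|A|(1-|A|)\ge c_0:=\delta/(4L^2)$.

Put $s=c_0/(2P_0)$ and $g=\zeta_s*\mathbf 1_A-|A|$. Since $\|\zeta_s*\mathbf 1_A-\mathbf 1_A\|_{L^1(\Omega)}\le sP(A)$, we have $\int_Ag\ge c_0/2$. The function $g$ is symmetric, has mean zero, and has derivatives bounded independently of $A$.

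Solve $\operatorname{div}\nabla U=g$ on the torus, and put $V=\nabla U/f$. This field is uniformly bounded and Lipschitz, and by symmetry it is tangent to the faces of $\Omega$. Its flow $\Theta_v$ maps $\Omega$ onto itself, moves points by at most $Cv$, and is bi-Lipschitz with constant $e^{Cv}$. Hence $P_w(\Theta_vA)\le P_w(A)+Cv$ for $0\le v\le1$.

Liouville's formula gives

$$\frac d{dv}\mu(\Theta_vA)=\int_{\Theta_vA}\operatorname{div}(fV)=\int_{\Theta_vA}g\ge\frac{c_0}2-Cv .$$

The mass therefore reaches $t'$ at some time $v\le4(t'-t)/c_0$. This proves the Lipschitz bound.

Inequality (14) follows from that bound when $\operatorname{size}(B)\ge\delta/2$. Otherwise it holds with $C=2w_+/\delta$. ∎

**Lemma 7.** *Suppose that $P(A)\le P_0$ and $\mathcal L(A)\le\ell$. Every smooth symmetric function $\xi$ satisfying (11) obeys*

$$|P_\xi(A)|\le C\sigma\Big(\eta+\frac r\ell+\frac{r\sqrt\ell}b\Big).$$

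*Proof.* Let $\Sigma$ be the reduced boundary of the reflected set on the torus, with outer normal $\nu$. Reflection creates no perimeter on the faces of $\Omega$. Write $u=\zeta_\ell*\mathbf 1_A$ and $\zeta^y=\zeta_\ell(\cdot-y)$.

*The cut is flat on average.* We have

$$\int_0^1|\{u>t\}\triangle A|\,dt=\|u-\mathbf 1_A\|_{L^1(\Omega)}\le C\ell .$$

The coarea formula, (14) and the assumption $\mathcal L(A)\le\ell$ give

$$\int_\Omega w|\nabla u|=\int_0^1P_w(\{u>t\})\,dt\ge I(\delta)-C\ell\ge P_w(A)-C'\ell .$$

On the other hand, since $w$ is Lipschitz and symmetric,

$$\int_\Omega w(y)\int_\Sigma\zeta^y\,dy\le P_w(A)+C\ell .$$

Now $\nabla u(y)=-\int_\Sigma\zeta^y\nu$. Choose a unit vector $\mathbf n=\mathbf n(y)$ with $\int_\Sigma\zeta^y\,\nu\cdot\mathbf n=|\nabla u(y)|$. Subtract the last two displays, and use $w\ge w_-$ and $1-\nu\cdot\mathbf n=|\nu-\mathbf n|^2/2$. This yields

$$\int_\Omega\int_\Sigma\zeta^y\,|\nu-\mathbf n(y)|^2\,dy\le C\ell. \tag{15}$$

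*Cancellation along the cut.* Fix $y$ and a unit vector $\mathbf t\perp\mathbf n$. Define

$$\bar\xi(x)=\frac1r\int_0^r\xi(x+s\mathbf t)\,ds,\qquad
\Psi(x)=-\int_0^r\Big(1-\frac sr\Big)\xi(x+s\mathbf t)\,ds .$$

Integration by parts gives $\xi=\bar\xi+\partial_{\mathbf t}\Psi$. By (11), $|\bar\xi|\le\sigma\eta$, $|\Psi|\le\sigma r$ and $|\nabla\Psi|\le C\sigma r/b$.

The field

$$V=\partial_{\mathbf t}(\zeta^y\Psi)\,\mathbf n-\partial_{\mathbf n}(\zeta^y\Psi)\,\mathbf t$$

is divergence free, so $\int_\Sigma V\cdot\nu=0$ by the Gauss–Green theorem. Hence

$$\int_\Sigma\partial_{\mathbf t}(\zeta^y\Psi)=\int_\Sigma V\cdot(\mathbf n-\nu).$$

We have $\zeta^y\xi=\zeta^y\bar\xi+\partial_{\mathbf t}(\zeta^y\Psi)-\Psi\,\partial_{\mathbf t}\zeta^y$ and $|V|\le|\nabla(\zeta^y\Psi)|$. It follows that

$$\Big|\int_\Sigma\zeta^y\xi\Big|\le\sigma\eta\int_\Sigma\zeta^y+3\sigma r\int_\Sigma|\nabla\zeta^y|+\frac{C\sigma r}b\int_\Sigma\zeta^y|\nu-\mathbf n| .$$

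Integrate over $y\in\Omega$. By symmetry, the left side contributes at least $|P_\xi(A)|$. The first two terms on the right contribute at most $C\sigma\eta$ and $C\sigma r/\ell$. By Cauchy–Schwarz and (15), the last contributes at most $C\sigma r\sqrt\ell/b$. ∎
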